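# On the width of confidence bands for the Lorenz curve under complex sampling designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much accuracy for the whole Lorenz curve is guaranteed by a given accuracy for the mean. For high entropy πps designs satisfying a mild shape condition on the weights, the uniform error of the Hájek Lorenz curve is shown to be asymptotically dominated, in distribution, by the relative standard error of the mean times the maximal modulus of a Wiener process. The bound holds at all levels and cannot be improved at any of them. It rests on a new inequality for Gaussian partial sums. Three consequences are obtained: (i) a 95% band with a half-width of 2.241 relative standard errors, which needs neither resampling nor a density; (ii) the exact asymptotic minimax width of a band for a finite population Lorenz curve, over all designs and estimators, with a strategy attaining it; (iii) a test for Lorenz dominance with a universal critical value.

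## 1. Introduction

The precision of an income survey is usually planned, and reported, through the relative standard error of mean income. The same data then serve to draw Lorenz curves and to compare them. It is therefore natural to ask what the precision of the mean implies for the curve, and whether a size measure that is efficient for the former can be made efficient for the latter.

For *i.i.d.* data, the limit theory of the Lorenz process goes back to Goldie (1977) and Csörgő et al. (1986). Weighted and bootstrap bands are in Csörgő et al. (1998). Recently, Beare and Kaji (2026) proved that the process converges in the uniform norm exactly when the variance is finite and the quantile function is continuous. Under these conditions they also obtain bootstrap consistency and local efficiency. For survey data, Zheng (2002) and Bhattacharya (2007) treat stratified and clustered samples, and general functional limit theorems are given by Boistard et al. (2017) and Han and Wellner (2021).

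Our starting point is Conti et al. (2018). They motivate inclusion probabilities proportional to size (πps) by efficiency for the mean, and construct a fixed-size band around the Hájek estimator of the Lorenz curve. Its half-width is a quantile $d_{1-\alpha}$ of the supremum of a Gaussian process, divided by $\sqrt n$. This quantile depends on the joint law of income and size, and is evaluated by resampling.

These results describe the error for one population at a time. To our knowledge, no sharp bound for $d_{1-\alpha}$ in terms of the precision of the mean is available, even for *i.i.d.* data. The closest precedent is the band of Hall and Wellner (1979) for mean residual life, which also combines a standard deviation with the law of $\sup|W|$, $W$ being a Wiener process. There the limit process is a transformed Wiener process, whereas here a comparison inequality is needed. The minimax results for sampling strategies in Bickel and Lehmann (1981), Cheng and Li (1983), Stenger (1989) and Aronow and Lopatto (2026) concern means and totals.

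Let $c_\alpha$ be the $(1-\alpha)$-quantile of $\sup_{[0,1]}|W|$. We show that $c_\alpha$ relative standard errors of the Hájek mean are enough to cover the whole Lorenz curve, provided that, for instance, the expected sampling weight is monotone in income. The constant is approached by Pareto incomes as the tail index decreases to 2. We then allow arbitrary designs and estimators. Over the finite populations for which sampling proportional to size estimates the mean with relative standard error at most $v/\sqrt n$, and under a Lindeberg-type restriction, the narrowest valid band has half-width $(c_\alpha+o(1))v/\sqrt n$.

The material is arranged as follows. Section 2 contains notation and assumptions. The Gaussian inequality and its link with Lorenz curves are in Section 3. Section 4 deals with the band and its sharpness, Section 5 with the minimax problem, and Section 6 with Lorenz dominance. The longer proofs are collected in the Appendix.

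## 2. The problem

### 2.1 Lorenz curves

Let $F$ be a distribution function on $[0,\infty)$ with mean $0<\mu<\infty$ and quantile function $Q$. Its Lorenz curve is $L(p)=\mu^{-1}\int_0^pQ(u)\,du$. For $0\le t\le\infty$, put

$$m(t)=\int (y\wedge t)\,dF(y),\qquad \ell(t)=\mu^{-1}\int_{[0,t]}y\,dF(y).$$

We use the well-known dual representation (Ogryczak and Ruszczyński, 2002)

$$L(p)=\frac1{m(\infty)}\sup_{0\le t<\infty}\{m(t)-(1-p)t\},\tag{1}$$

where, for $0<p<1$, the supremum is attained at $t=Q(p)$. The uniform norm on $[0,1]$ is denoted by $\|\cdot\|$, and

$$\Psi(c)=\Pr(\|W\|\le c),\qquad \Psi(c_\alpha)=1-\alpha .$$

The function $\Psi$ is continuous and strictly increasing on $(0,\infty)$. To three decimals, $c_{0.10}=1.960$, $c_{0.05}=2.241$ and $c_{0.01}=2.807$.

### 2.2 Sampling design and estimators

Unit $i$ of a population of size $N$ has income $Y_i$ and size measure $X_i$. A sample of fixed size $n$ is drawn, with membership indicators $D_i$ and inclusion probabilities $\pi_i=nX_i/\sum_jX_j$. The Hájek estimator $\widehat F_H$ gives $Y_i$ a mass proportional to $D_i/\pi_i$. Its mean and its Lorenz curve are $\widehat\mu_H$ and $\widehat L_H$. The usual with-replacement formula for the relative standard error of $\widehat\mu_H$ is

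$$\widehat e=\frac{\{\sum_iD_i\pi_i^{-2}(Y_i-\widehat\mu_H)^2\}^{1/2}}{\sum_iD_i\pi_i^{-1}Y_i}.\tag{2}$$

It involves only the incomes and weights of the sampled units.

### 2.3 Assumptions

The following conditions are used in Sections 4 and 6.

- **A1.** The pairs $(Y_i,X_i)$ are *i.i.d.* copies of $(Y,X)$. The income $Y\ge0$ has a non-degenerate law $F$. Moreover $0<X\le B$ for a constant $B$, $E[X]=1$ and $E[(1+Y^2)/X]<\infty$.
- **A2.** As $N\to\infty$, $n\to\infty$ and $n/N\to f\ge0$, with $fB<1$.
- **A3.** The Hellinger distance between the law of $(D_1,\dots,D_N)$ given the population and the rejective design with inclusion probabilities $\pi_i$ tends to 0 in probability.
- **A4.** On a set of $F$-probability one, $w(y)=E[1/X\mid Y=y]$ satisfies
$$w(y_2)\le w(y_1)+w(y_3)\quad\text{whenever } y_1<y_2<y_3 .$$

Conditions A1–A3 describe the high entropy framework of Conti et al. (2018), with no smoothness required of $F$. Condition A4 holds if $w$ is monotone, as happens under simple random sampling or when $X$ is stochastically increasing in $Y$. It also holds if $w$ first decreases and then increases, or if $\sup w\le2\inf w$. We write

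$$v_H^2=\mu^{-2}E[(Y-\mu)^2/X].$$

## 3. Basic results

Let $v>0$. A centred Gaussian vector with covariance matrix $C$ will be called *$v$-dominated* if $\Sigma-C$ is positive semidefinite for some symmetric matrix $\Sigma$ whose entries are non-negative and add up to at most $v^2$.

**Proposition 1.** *Let $(\xi_1,\dots,\xi_k)$ be $v$-dominated, $S_0=0$ and $S_j=\xi_1+\dots+\xi_j$. For all $0\le\lambda_0\le\dots\le\lambda_k\le1$ and all $c>0$,*

$$\Pr\Big(\max_{0\le j\le k}|S_j-\lambda_jS_k|\le cv\Big)\ge\Psi(c).$$

*Proof.* See Appendix. ∎

For $\lambda_j\equiv0$, this is a sharp Gaussian relative of the maximal inequalities for associated sums of Newman and Wright (1981). Its main feature is that any non-decreasing fraction of the total can be subtracted at no cost. Dividing by an estimated mean has exactly this effect, as the next lemma shows.

**Lemma 1.** *Suppose $\mu=1$. Let $\widehat m$ be continuous on $[0,\infty]$ with $\widehat\mu=\widehat m(\infty)>0$, let $\widehat L$ be obtained by using $\widehat m$ in (1), and put $\Delta=\widehat m-m$. Then*

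$$\widehat\mu\,\|\widehat L-L\|\le\sup\big\{|\Delta(bt)-\ell(t)\Delta(\infty)|:\ t\ge0,\ b\text{ between }1\text{ and }\widehat\mu\big\}.$$

*Proof.* By (1), $\widehat\mu L(p)=\sup_u\{\widehat\mu\,m(u/\widehat\mu)-(1-p)u\}$. Hence the left-hand side is at most $\sup_u|\widehat m(u)-\widehat\mu\,m(u/\widehat\mu)|$. The concave function $b\mapsto b\,m(u/b)=\int(by\wedge u)\,dF(y)$ has derivative $\ell(u/b)$ almost everywhere, so that

$$\widehat m(u)-\widehat\mu\,m(u/\widehat\mu)=\Delta(u)-\int_1^{\widehat\mu}\ell(u/b)\,db .$$

Since $\Delta(\infty)=\widehat\mu-1$, this is an average over $b$ of $\Delta(u)-\ell(u/b)\Delta(\infty)$. Put $t=u/b$. ∎

Now let $F$ have mean 1 and possibly depend on $n$. Let $\widehat m$ be a random continuous function on $[0,\infty]$ with $\widehat m(0)=0$, and put $Z_n=\sqrt n(\widehat m-m)$. If $\widehat m(\infty)\le0$, set $\widehat L(p)=p$. Consider two conditions.

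- **B1.** There are continuous, concave, non-decreasing functions $\tau_n$ on $[0,\infty]$, with $\tau_n(0)=0$ and $\sup_n\tau_n(\infty)<\infty$, such that for every $\varepsilon>0$
$$\lim_{h\downarrow0}\limsup_n\Pr\Big(\sup_{|\tau_n(t)-\tau_n(s)|\le h}|Z_n(t)-Z_n(s)|>\varepsilon\Big)=0 .$$
- **B2.** For each $k$, take $0=t_0\le\dots\le t_k=\infty$ with $\tau_n(t_j)=j\tau_n(\infty)/k$. Every subsequence has a further subsequence along which $(Z_n(t_j)-Z_n(t_{j-1}))_{j\le k}$ converges in law to a $v$-dominated vector.

**Proposition 2.** *Under B1 and B2, for every $c>0$,*

$$\liminf_n\Pr(\sqrt n\,\|\widehat L-L\|\le cv)\ge\Psi(c).$$

*Proof.* See Appendix. ∎

## 4. Construction of fixed-size confidence bands

Our first main result bounds the error of the whole curve by that of the mean.

**Proposition 3.** *Under A1–A4, $n\widehat e^{\,2}\to v_H^2$ in probability and, for every $c>0$,*

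$$\liminf_N\Pr\big(\|\widehat L_H-L\|\le c\,\widehat e\,\big)\ge\Psi(c).$$

*Proof.* See Appendix. ∎

Hence the region

$$\big[\widehat L_H(p)-c_\alpha\widehat e,\ \ \widehat L_H(p)+c_\alpha\widehat e\,;\quad 0\le p\le1\big]\tag{3}$$

has asymptotic level at least $1-\alpha$. Whenever the Lorenz process has a weak limit, the quantile of its supremum satisfies $d_{1-\alpha}\le c_\alpha v_H$. The band (3) remains valid when the support of $F$ has gaps, although a weak limit in the uniform norm then fails to exist even for *i.i.d.* data.

The constant cannot be lowered at any level.

**Proposition 4.** *Assume A1–A3 with $X\equiv1$ and $1-F(y)=y^{-\gamma}$ for $y\ge1$, where $\gamma>2$. For every $c>0$,*

$$\lim_{\gamma\downarrow2}\ \limsup_N\Pr\big(\|\widehat L_H-L\|\le c\,\widehat e\,\big)=\Psi(c).$$

*Proof.* See Appendix. ∎

Thus the asymptotic level of (3) is nearly exact for Pareto incomes close to the boundary of finite variance. For light tails, the band can be considerably wider than one calibrated by resampling. Its advantage is that it is determined by a single number, which is routinely published and can be targeted when the survey is planned.

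Some restriction on the weights is necessary.

**Example 1.** Let $f=0$ and let $Y$ be uniform on $\{0,1,2\}$. For $0<\delta<1$, put $X=\delta$ if $Y=1$, and $X=(3-\delta)/2$ otherwise. Then $v_H^2\le2/3$. With probability tending to one, $\widehat L_H(1/2)=\{1/2-\widehat F_H(0)\}/\widehat\mu_H$. The influence function of this statistic equals $1/3$ at $y=1$, so by (8) below its asymptotic variance is at least $1/(27\delta)$. Without A4, therefore, no universal multiple of $\widehat e$ gives a valid band.

## 5. Minimax confidence bands

### 5.1 Populations and strategies

In this section the population is fixed, and the target is its Lorenz curve $L_N$. The *frame* $\mathbf x=(x_1,\dots,x_N)$ is known, with $x_i>0$ and $N^{-1}\sum x_i=1$. The incomes $y_i\ge0$ are unknown, with mean $\bar y>0$. Put

$$r_i=\frac{y_i}{\bar y\,x_i},\qquad v^2(\mathbf x,\mathbf y)=\frac1N\sum_ix_i(r_i-1)^2 .$$

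Then $v(\mathbf x,\mathbf y)/\sqrt n$ is the relative standard error of the usual unbiased estimator of $\bar y$ from $n$ independent draws proportional to size. It vanishes when income is proportional to size, which is the classical argument for πps sampling.

Fix $v>0$ and a sequence $K_n\to\infty$ with $K_n=o(\sqrt n)$, and define

$$\mathcal Y_n(\mathbf x)=\{\mathbf y:\ v(\mathbf x,\mathbf y)\le v,\ \max_ir_i\le K_n\}.$$

The second restriction is of Lindeberg type: each draw makes a negligible contribution on the scale $n^{-1/2}$.

A *strategy* observes the incomes of at most $n$ units and returns an estimate $\widehat L$. The selection may be randomized and sequential, and both selection and estimation may use the whole frame.

The strategy of Section 4 does not benefit from a small value of $v(\mathbf x,\mathbf y)$.

**Example 2.** In the setting of Section 2, let $f=0$ and let $Y=X$ equal $\delta$ or $2-\delta$ with equal probabilities, where $0<\delta<1$. Then $v(\mathbf x,\mathbf y)=0$. With probability tending to one, $\widehat L_H(3/4)=1-(2-\delta)/(4\widehat\mu_H)$. By (8), its asymptotic variance is $(2-\delta)(1-\delta)^2/(16\delta)$, which is unbounded as $\delta\downarrow0$.

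### 5.2 An optimal strategy

Consider the following procedure.

1. Order the units so that $x_1\le\dots\le x_N$, and assign them consecutive subintervals of $(0,1]$ of lengths $x_i/N$.
2. Draw independent $U_k$, uniform on $((k-1)/n,k/n]$, for $k=1,\dots,n$. Let $M_i$ be the number of points in the interval of unit $i$, and observe the units with $M_i>0$.
3. Compute $\widetilde m(t)=n^{-1}\sum_iM_i(y_i\wedge t)/x_i$, and let $\widetilde L$ be obtained by using $\widetilde m$ in (1).

Steps 1 and 2 are the cell method of monetary unit sampling, applied to a sorted frame. The same scheme is known in particle filtering as ordered stratified resampling (Kitagawa, 1996; Gerber et al., 2019). In step 3 the weights are not normalized. The value $1-\widetilde L(p)$ is the estimated income share of the richest $N(1-p)$ units, with weights accumulated from the top.

**Proposition 5.** *For every $c>0$,*

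$$\liminf_n\ \inf_{N,\,\mathbf x}\ \inf_{\mathbf y\in\mathcal Y_n(\mathbf x)}\Pr\big(\sqrt n\,\|\widetilde L-L_N\|\le cv\big)\ge\Psi(c).$$

*Proof.* See Appendix. ∎

Nothing is assumed here about the frame or the sampling fraction, and A4 is not needed. The next result shows that, at small sampling fractions, no strategy does better on any frame with bounded sizes.

**Proposition 6.** *Consider any sequence of frames with $N/n\to\infty$ and $\max_ix_i\le B$. For every sequence of strategies and every $c>0$,*

$$\limsup_n\ \inf_{\mathbf y\in\mathcal Y_n(\mathbf x)}\Pr\big(\sqrt n\,\|\widehat L-L_N\|\le cv\big)\le\Psi(c).$$

*Proof.* See Appendix. ∎

Let $d_n^*(\alpha)$ be the infimum of the numbers $d$ such that, for some strategy, $\Pr(\|\widehat L-L_N\|\le d)\ge1-\alpha$ for all $\mathbf y\in\mathcal Y_n(\mathbf x)$. Propositions 5 and 6 give our second main result.

**Corollary 1.** *For the frames of Proposition 6 and every $0<\alpha<1$,*

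$$d_n^*(\alpha)=\frac{c_\alpha v}{\sqrt n}\,(1+o(1)).$$

At the 95% level, the minimax band for the entire curve is thus $2.241/1.960\approx1.14$ times as wide as the normal interval for the relative error of the mean. Equal widths require about 31% more observations. When $n/N$ has a positive limit, Proposition 5 still gives an upper bound, but we do not determine the minimax constant.

## 6. Testing for Lorenz dominance

Consider independent surveys of two independent populations, each as in Section 2, and attach the suffixes 1 and 2 to the corresponding quantities. The hypothesis is $H_0$: $L_1(p)\ge L_2(p)$ for all $p$. Reject it when

$$\max_p\{\widehat L_{H,2}(p)-\widehat L_{H,1}(p)\}>c_\alpha\sqrt{\widehat e_1^{\,2}+\widehat e_2^{\,2}}\,.\tag{4}$$

**Proposition 7.** *Suppose that both surveys satisfy A1–A4, that $Q_1,Q_2$ are continuous on $(0,1)$, and that $n_1/(n_1+n_2)\to\omega\in(0,1)$. Under $H_0$, the upper limit of the probability of (4) is at most $\alpha$.*

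*Proof.* See Appendix. ∎

By Proposition 3, the test is consistent against every fixed alternative. It requires only the two estimated curves and the two standard errors (2).

## Appendix

Below, $C$ denotes an absolute constant, and NA stands for negatively associated. The following known results are used.

- **R1.** The mass that a centred Gaussian law gives to a closed symmetric convex set does not increase when a positive semidefinite matrix is added to its covariance (Anderson, 1955). The Gaussian measure of a translate of a convex set is log-concave in the translation (Borell, 1974).
- **R2.** Multinomial vectors are NA. The property is preserved by unions of independent families, and by non-decreasing functions of disjoint subfamilies (Joag-Dev and Proschan, 1983). The indicators of a rejective sample are NA (Brändén and Jonasson, 2012).
- **R3.** For centred NA variables $\xi_i$ and $p=2,4$ (Shao, 2000, Theorem 2),
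$$E\max_j\Big|\sum_{i\le j}\xi_i\Big|^p\le C\Big\{\Big(\sum_i E\xi_i^2\Big)^{p/2}+\sum_i E|\xi_i|^p\Big\}.$$
- **R4.** Under rejective sampling with $n\to\infty$, let $(a_i)$ be a uniformly bounded array with $n^{-1}\min_b\sum\pi_i(1-\pi_i)(a_i-b)^2\to\sigma^2>0$. Then $n^{-1/2}\sum a_i(D_i-\pi_i)$ converges in law to $N(0,\sigma^2)$ (Hájek, 1964; Berger, 1998).
- **R5.** Let $(P_{n,h};\,h\in\mathbb R^J)$ be locally asymptotically normal with non-singular information $I$, and suppose $\sqrt n\{\kappa_n(h)-\kappa_n(0)\}\to Ah$ for every $h$. Let $\mathcal C$ be closed, convex and symmetric. If estimators $T_n$ satisfy $\liminf_nP_{n,h}(\sqrt n\{T_n-\kappa_n(h)\}\in\mathcal C)\ge\beta$ for every $h$, then $N(0,AI^{-1}A')$ gives $\mathcal C$ mass at least $\beta$. This is the local asymptotic minimax theorem for a zero-one loss (van der Vaart and Wellner, 1996, Theorem 3.11.5).

**Proof of Proposition 1.** Take $v=1$, and let $d_i\ge0$ be the row sums of $\Sigma$. For every vector $a$,

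$$\sum_id_ia_i^2-a'\Sigma a=\tfrac12\sum_{i,j}\Sigma_{ij}(a_i-a_j)^2\ge0 .$$

Increase $d_k$, if necessary, so that $\sum d_i=1$. By R1, it suffices to treat independent $\xi_i$ with variances $d_i$. Thus $S_j=W(s_j)$, where $s_j=d_1+\dots+d_j$.

Let $W^0$ be a Brownian bridge. Given $W(1)=z$, the event of interest has probability

$$P_z(\lambda)=\Pr\big(\max_j|W^0(s_j)+(s_j-\lambda_j)z|\le c\big).$$

By R1, this is log-concave in $\lambda$. The admissible $\lambda$ form a simplex, whose vertices are the non-decreasing zero-one vectors. Therefore $P_z(\lambda)$ is at least the minimum of $P_z$ over these vertices. At each vertex, the event contains

$$E_s=\Big\{\sup_{u\le s}|W(u)|\le c,\ \ \sup_{u\ge s}|W(u)-W(1)|\le c\Big\}$$

for some $s\in[0,1]$.

Let $q_s$ be the sub-probability density of $W(s)$ on the event $\{\sup_{u\le s}|W(u)|\le c\}$. The reversed path $W(1)-W(1-u)$, $u\le1-s$, is a Wiener process independent of $(W(u);\,u\le s)$. Hence the density of $W(1)$ on $E_s$ is $q_s*q_{1-s}$ if $0<s<1$, and $q_1$ if $s=0$ or $s=1$. We claim that

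$$q_s*q_{1-s}\ge q_1 .\tag{5}$$

Let $\varphi_s$ be the $N(0,s)$ density, and put $\theta_s(u)=\sum_{i\in\mathbb Z}(-1)^i\varphi_s(u-2ic)$. By the reflection principle, $q_s=\theta_s$ on $[-c,c]$, and $q_s=0$ elsewhere. Since $\theta_s(u+2c)=-\theta_s(u)$, we have $\theta_s\le q_s$ on $[-3c,3c]$. Folding the real line onto $[-c,c]$ gives, for $|z|\le c$,

$$q_1(z)=\int_{\mathbb R}\varphi_s(u)\theta_{1-s}(z-u)\,du=\int_{-c}^cq_s(u)\theta_{1-s}(z-u)\,du\le(q_s*q_{1-s})(z).$$

This proves (5). Thus, for almost every $z$, the inequality $P_z(\lambda)\varphi_1(z)\ge q_1(z)$ holds at all vertices, and hence for every admissible $\lambda$. Integrate over $z$ and use $\int q_1=\Psi(c)$. ∎

**Proof of Proposition 2.** By B2, $\widehat\mu\to1$ in probability. By concavity, $|\tau_n(bt)-\tau_n(t)|\le\tau_n(\infty)|b-1|/(b\wedge1)$. Lemma 1 and B1 then give

$$\widehat\mu\sqrt n\,\|\widehat L-L\|\le\sup_t|Z_n(t)-\ell(t)Z_n(\infty)|+o_p(1).$$

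Fix $0<\varepsilon<c/3$. By B1 and the monotonicity of $\ell$, there is a $k$ such that, with probability at least $1-\varepsilon$ for large $n$, the supremum is at most

$$\varepsilon v+\max_{0\le j<k}\ \max_{i\in\{j,j+1\}}|Z_n(t_j)-\ell(t_i)Z_n(\infty)| .$$

Take a subsequence attaining the lower limit in the statement. Refine it so that the increments in B2 and the numbers $\ell(t_j)$ converge. Proposition 1 applies to the limit of the maximum, once each partial sum is listed twice by inserting zero increments. The lower limit is therefore at least $\Psi(c-3\varepsilon)-\varepsilon$. Let $\varepsilon\downarrow0$. ∎

The next lemma provides B1 for both designs.

**Lemma 2.** *Let $\eta_i$ be centred NA variables, let $y_i\ge0$ be constants, and suppose $y_i^2E\eta_i^2\le a_i$. Put*

$$V(t)=\sum_i\eta_i(y_i\wedge t),\qquad\tau(t)=\sum_{i:\,y_i>0}a_i\,(1\wedge t/y_i).$$

*Then $E\sup_tV(t)^2\le C\tau(\infty)$. If also $|y_i\eta_i|\le\delta$ for all $i$, then*

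$$E\sup_{|\tau(t)-\tau(s)|\le h}|V(t)-V(s)|^4\le C\,\tau(\infty)(h+\delta^2).$$

*Proof.* Fix $s<t$ and let $g(y)=y\wedge t-y\wedge s$. For $s\le u\le t$ and $y>s$,

$$y\wedge u-y\wedge s=g(y)\min\{1,(u-s)/g(y)\}.$$

The last factor lies in $[0,1]$ and is non-increasing in $y$. By Abel summation, $\sup_{s\le u\le t}|V(u)-V(s)|$ is at most the largest absolute partial sum of the NA variables $\eta_ig(y_i)$, ordered by $y_i$. As $g(y)\le y$, their variances add up to at most $D=\tau(t)-\tau(s)$. The first claim follows from R3 with $s=0$ and $t=\infty$.

Under the additional hypothesis, their fourth moments add up to at most $\delta^2D$. So R3 bounds the fourth moment of the supremum over $[s,t]$ by $CD(D+\delta^2)$. Divide $[0,\infty]$ into intervals of $\tau$-length $h$, the last possibly shorter, and add these bounds. Two points at $\tau$-distance at most $h$ span at most three such intervals, and the second claim follows. ∎

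**Proof of Proposition 3.** Rescale so that $\mu=1$. By A3, we may assume that the design is rejective. Put $\bar X=N^{-1}\sum X_i$. Using R2 and the fixed sample size, and separating positive from negative coefficients, we obtain for every $b$ the design variance bound

$$\operatorname{Var}\Big(\sum a_iD_i\Big)\le2\sum\pi_i(1-\pi_i)(a_i-b)^2 .\tag{6}$$

By (6), truncation and the strong law of large numbers,

$$n^{-1}\sum D_i\,a(Y_i,X_i)\to E[Xa(Y,X)]\quad\text{in probability}\tag{7}$$

whenever $E[X|a(Y,X)|]<\infty$. This gives $n\widehat e^{\,2}\to v_H^2$ and $\widehat N/N\to1$, where $\widehat N=\sum D_i/\pi_i$.

We apply Proposition 2 with $\widehat m(t)=\int(y\wedge t)\,d\widehat F_H$ and $\tau_n(t)=t/(1+t)$. Put $g_t(y)=y\wedge t-m(t)$ and $\eta_i=\bar X(D_i-\pi_i)/(\sqrt nX_i)$. Then

$$\frac{\widehat N}N Z_n(t)=\sum_i\eta_ig_t(Y_i)+\sqrt{\frac nN}\ \frac1{\sqrt N}\sum_ig_t(Y_i).$$

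*Condition B1.* The functions $y\wedge t$ are pointwise ordered, depend continuously on $t\in[0,\infty]$, and have the square integrable envelope $y$. So the second term is tight in $C[0,\infty]$; see, e.g., Beare and Kaji (2026, Theorem 2.3).

For the first term, condition on the population. We have $E\eta_i^2\le\bar X/(NX_i)$, so that $\sum\eta_i=O_p(1)$ and $m(t)\sum\eta_i$ is tight. It remains to consider $\sum\eta_i(Y_i\wedge t)$, for which we use Lemma 2 with $a_i=\bar XY_i^2/(NX_i)$.

The units with $Y_i/X_i>K$ contribute a process whose expected squared supremum has upper limit at most $CE[Y^2X^{-1};\,Y/X>K]$, almost surely. This is small for large $K$. For the other units, $\delta=K\bar X/\sqrt n\to0$. Their function $\tau$ converges uniformly, almost surely, to $E[Y(Y\wedge t)X^{-1};\,Y/X\le K]$, which is continuous on $[0,\infty]$. Condition B1 follows.

*Condition B2.* Let $g$ be a finite linear combination of the $g_t$. Given the population, and almost surely, $\sum\eta_ig(Y_i)$ is asymptotically normal with variance $\min_bE[X(1-fX)(g(Y)/X-b)^2]$. This follows from R4 after truncating $g(Y_i)/X_i$, with (6) covering the remainder and the case of zero variance.

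The second term depends on the population only, and is asymptotically $N(0,fE[g(Y)^2])$. By conditioning in the characteristic function, the sum of the two terms is asymptotically normal, with variance

$$\min_bE\big[X(1-fX)(g(Y)/X-b)^2\big]+fE[g(Y)^2]\ \le\ E[w(Y)g(Y)^2].\tag{8}$$

The inequality comes from taking $b=0$. It is an equality when $f=0$, because $E[g(Y)]=0$. So far A4 has not been used, and we have shown that $Z_n$ converges weakly in $C[0,\infty]$ to a centred Gaussian process $Z$.

By (8), the covariance matrix of the increments of $Z$ over $0=t_0\le\dots\le t_k=\infty$ is dominated by the matrix

$$\Sigma_{ij}=E\big[w(Y)\,(g_{t_i}-g_{t_{i-1}})(Y)\,(g_{t_j}-g_{t_{j-1}})(Y)\big],$$

whose entries add up to $v_H^2$. Write $g_t(y)=\int_0^t\chi_u(y)\,du$, where $\chi_u(y)=F(u)-I(y\le u)$. Since $\int_0^\infty|\chi_u(y)|\,du\le y+1$, Fubini's theorem applies. It therefore suffices to prove that $E[w(Y)\chi_u(Y)\chi_{u'}(Y)]\ge0$ for $u\le u'$.

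Let $A_1=[0,u]$, $A_2=(u,u']$ and $A_3=(u',\infty)$. Put $p_i=\int_{A_i}dF$ and $w_i=\int_{A_i}w\,dF$. Then

$$\begin{aligned}E[w\chi_u\chi_{u'}]&=w_1(1-p_1)p_3-p_1w_2p_3+p_1(1-p_3)w_3\\&\ge w_1p_2p_3-p_1w_2p_3+p_1p_2w_3\\&=\int_{A_1\times A_2\times A_3}\{w(y_1)-w(y_2)+w(y_3)\}\,dF(y_1)\,dF(y_2)\,dF(y_3),\end{aligned}$$

which is non-negative by A4. Hence B2 holds with $v=v_H$. The conclusion follows from Proposition 2, the consistency of $n\widehat e^{\,2}$ and the continuity of $\Psi$. ∎

**Proof of Proposition 4.** The lower bound is Proposition 3. For the upper bound, we may take the design to be simple random sampling, so that the observations are *i.i.d.* At finitely many points $p=F(t)$, the variables $(\widehat L_H(p)-L(p))/\widehat e$ are asymptotically jointly normal (Goldie, 1977; see also (10) below). Their limiting covariances are those of

$$\{(1-\ell(t))Y-(Y-t)_+\}/\sqrt{\operatorname{Var}Y}.$$

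Fix $J$, and define $t_j$ by $t_j^{2-\gamma}=j/J$ for $1\le j<J$. As $\gamma\downarrow2$, we have $t_j\to\infty$, $1-\ell(t_j)=t_j^{1-\gamma}\to0$ and $\operatorname{Var}Y\sim2/(\gamma-2)$. For $1\le t\le u$,

$$E[(Y-t)_+(Y-u)_+]=\frac{2u^{2-\gamma}}{(\gamma-1)(\gamma-2)}+\frac{(u-t)u^{1-\gamma}}{\gamma-1}.$$

The last term and $E(Y-t)_+$ are both at most 1. Therefore the limiting covariance at $t_i,t_j$ tends to $(i\wedge j)/J$ as $\gamma\downarrow2$. The iterated upper limit is thus at most $\Pr(\max_{j<J}|W(j/J)|\le c)$. Let $J\to\infty$. ∎

**Proof of Proposition 5.** It suffices to verify B1 and B2 along an arbitrary sequence of frames and populations $\mathbf y\in\mathcal Y_n(\mathbf x)$, rescaled so that $\bar y=1$. Here $F$ is the finite population distribution function and $\widehat m=\widetilde m$. Thus

$$Z_n(t)=\sum_i\eta_i(y_i\wedge t),\qquad\eta_i=\frac{M_i-nx_i/N}{\sqrt n\,x_i}.$$

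The counts $M_i$ are NA by R2, and $\operatorname{Var}M_i\le EM_i=nx_i/N$. The interval of a unit covers at most two cells partially, so $|M_i-EM_i|\le2$. Lemma 2 applies with $a_i=x_ir_i^2/N$ and $\delta=2K_n/\sqrt n\to0$. Its function $\tau$ is concave, with $\tau(\infty)\le1+v^2$. This proves B1.

Let $R_k$ and $X_k$ be the values of $r$ and $x$ for the unit selected by $U_k$. Then $\sqrt nZ_n(t)$ is the centred sum of the independent variables $R_k\wedge(t/X_k)$. Let $x^{(k)}$ be the smallest possible value of $X_k$, and put $x^{(n+1)}=x_N$. As the frame is sorted, $x^{(k)}\le X_k\le x^{(k+1)}$. Hence

$$0\le R_k\wedge\frac t{x^{(k)}}-R_k\wedge\frac t{X_k}\le K_n\wedge\frac t{x^{(k)}}-K_n\wedge\frac t{x^{(k+1)}}.$$

The right-hand sides add up over $k$ to at most $K_n$. So replacing $X_k$ by $x^{(k)}$ changes $Z_n(t)$ by a centred variable with variance at most $K_n^2/n\to0$, uniformly in $t$.

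After this replacement, each increment in $t$ of the $k$-th summand is a non-decreasing function of the single variable $R_k$. Any two such functions have non-negative covariance. The covariance matrix of the increments of the modified process therefore has non-negative entries, with sum

$$n^{-1}\sum_k\operatorname{Var}R_k\le n^{-1}\sum_kE(R_k-1)^2=v^2(\mathbf x,\mathbf y)\le v^2 .$$

These matrices are bounded, so every subsequence has a convergent further subsequence. The normalized summands are bounded by $K_n/\sqrt n\to0$, and the Lindeberg theorem gives B2. ∎

**Proof of Proposition 6.** We construct populations in which the uncertainty lies in $J$ rare groups with widely separated incomes.

*Step 1: the model.* Fix $J$ and $0<\sigma<v$. Choose $\rho=\rho_n\to\infty$ so slowly that $\rho^J\le K_n$ and $\rho^J=o(\sqrt{N/n})$. Put $k_j=\rho^{J+1-j}$ for $j\le J+1$. For $j\le J$ and fixed $h\in\mathbb R^J$, let

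$$q_j=\frac{\sigma^2}{Jk_j^2},\qquad q_j(h)=q_j+\frac{h_j}{k_j\sqrt n}=q_j(1+o(1)).$$

Under $P_{n,h}$, let $y_i=x_iR_i$, where the $R_i$ are *i.i.d.*, equal to $k_j$ with probability $q_j(h)$ for $j\le J$, and to 1 otherwise.

Since $\bar y\ge1$, we have $\max r_i\le K_n$ and $v^2(\mathbf x,\mathbf y)\le N^{-1}\sum x_i(R_i-1)^2$. The last sum has mean at most $\sigma^2+o(1)$ and variance $O(\rho^{2J}/N)=o(1)$. Thus $\mathbf y\in\mathcal Y_n(\mathbf x)$ with probability tending to one.

Let $F_N$ be the finite population distribution function, and let $F_h$ be its expectation, with mean $\mu_h\ge1$ and Lorenz curve $L_h$. Both laws are supported on $[0,B\rho^J]$. Hence

$$E\|L_N-L_h\|\le2E\int|F_N-F_h|\le2B\rho^J/\sqrt N=o(n^{-1/2}).\tag{9}$$

*Step 2: the information.* Whatever the selection rule, the values $R_i$ of successive newly observed units are *i.i.d.* The output of a strategy is thus distributed as a randomized function, not depending on $h$, of $n$ *i.i.d.* copies of $R_1$.

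The likelihood ratio of one copy against $h=0$ is $1+\zeta_h/\sqrt n$, where

$$\zeta_h(k_j)=\frac{Jh_jk_j}{\sigma^2}\quad(j\le J),\qquad\zeta_h(1)=-\frac{\sum_jh_j/k_j}{1-\sum_jq_j}.$$

The function $\zeta_h$ is linear in $h$ and uniformly $o(\sqrt n)$. At $h=0$ it has mean zero, and its variance tends to $J|h|^2/\sigma^2$. By a Taylor expansion and the Lindeberg theorem, the experiments are locally asymptotically normal, with information $J/\sigma^2$ times the identity. Adjoining an independent randomization does not change this.

*Step 3: the parameter.* For $j\le J$, put $a_j=\rho q_j$ and $\kappa_{n,j}(h)=1-L_h(1-a_j)$. By (1), $\kappa_{n,j}(h)=A_j(h)/\mu_h$, where

$$A_j(h)=\min_{t\ge0}\Big\{a_jt+\int(y-t)_+\,dF_h(y)\Big\}.$$

The minimum is attained at the $(1-a_j)$-quantile $t_h$ of $F_h$. Put $e(u)=N^{-1}\sum_l(x_l-u)_+$, so that $1-u\le e(u)\le1$. Comparing the two minima shows that $\sqrt n\{A_j(h)-A_j(0)\}$ lies between the values at $t=t_h$ and $t=t_0$ of

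$$\sqrt n\int(y-t)_+\,d(F_h-F_0)(y)=\sum_{i\le J}h_i\{e(t/k_i)-e(t)/k_i\}.$$

Let $t$ be either of these two points, and let $n$ be large. Since $\sum_{i\le j}q_i(h)\sim q_j$ and $q_j=o(a_j)$, we have $t\le Bk_{j+1}$. Hence $1-B/\rho\le e(t/k_i)\le1$ for $i\le j$.

For $j<i\le J$, we have $q_i\ge\rho a_j$, while the mass above the quantile is at most $a_j$. So the fraction of frame units with $k_ix_l>t$ is at most $2/\rho$, and $e(t/k_i)\le2B/\rho$. Finally, $e(t)/k_i\le1/\rho$ for all $i\le J$. Therefore

$$\sqrt n\{A_j(h)-A_j(0)\}\to h_1+\dots+h_j .$$

Furthermore, $A_j(0)\le a_jBk_{j+1}+\sum_{i\le j}k_iq_i\to0$, $\mu_0\to1$, and $\sqrt n(\mu_h-\mu_0)$ is bounded. It follows that $\sqrt n\{\kappa_{n,j}(h)-\kappa_{n,j}(0)\}\to h_1+\dots+h_j$.

*Step 4: conclusion.* Let $\beta$ be the upper limit in the statement, and pass to a subsequence attaining it. Put $T_{n,j}=1-\widehat L(1-a_j)$. By Step 1, and (9) in particular, for every $c'>c$ and every $h$,

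$$\liminf_nP_{n,h}\big(\sqrt n\max_j|T_{n,j}-\kappa_{n,j}(h)|\le c'v\big)\ge\beta .$$

By Steps 2 and 3, R5 applies with covariance matrix $\sigma^2(i\wedge j)/J$. Hence $\beta\le\Pr(\sigma\max_j|W(j/J)|\le c'v)$. Let $c'\downarrow c$, $\sigma\uparrow v$ and $J\to\infty$. ∎

**Proof of Proposition 7.** Rescale both means to 1. Consider first one survey, and extend $Q$ continuously to a map from $[0,1]$ to $[0,\infty]$. Let $\widehat Q$ be the quantile function of $\widehat F_H$. By (1), for $0<p<1$,

$$Z_n(Q(p))\le\widehat\mu_H\sqrt n\{\widehat L_H(p)-L(p)\}+L(p)Z_n(\infty)\le Z_n(\widehat Q(p)).$$

By (7), $\widehat Q\to Q$ pointwise in probability. As $\widehat Q$ is monotone with values in $[Q(0),Q(1)]$, the convergence is uniform in the metric induced by $t/(1+t)$. Hence $\sqrt n(\widehat L_H-L)$ converges weakly in $C[0,1]$ to

$$\mathcal L(p)=Z(Q(p))-L(p)Z(\infty),\tag{10}$$

where $Z(Q(0))=0$ and $Z(Q(1))=Z(\infty)$.

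Multiply both sides of (4) by $\{n_1n_2/(n_1+n_2)\}^{1/2}$. The right-hand side tends in probability to $c_\alpha v$, with $v^2=(1-\omega)v_{H,1}^2+\omega v_{H,2}^2$. Under $H_0$, the continuous function $L_1-L_2$ is positive outside the closed set $\Gamma=\{L_1=L_2\}$. The left-hand side therefore converges in law to

$$\max_\Gamma\{\sqrt\omega\,\mathcal L_2-\sqrt{1-\omega}\,\mathcal L_1\}=\max_{p\in\Gamma}\{S(p)-L_1(p)S(1)\},$$

where $S=\sqrt\omega\,Z_2\circ Q_2-\sqrt{1-\omega}\,Z_1\circ Q_1$.

The processes $Z_1$ and $Z_2$ are independent. By the proof of Proposition 3, the increments of $S$ over any partition of $[0,1]$ are thus $v$-dominated. Apply Proposition 1 to increasing finite sets whose union is dense in $\Gamma$. The maximum is then at most $cv$ with probability at least $\Psi(c)$, for every $c>0$. Let $c\uparrow c_\alpha$. ∎
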